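# Approximating the Transport-based Rand Distance between Soft Clusterings: Algorithms and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The transport-based measure of Campagner, Ciucci and Denœux compares two soft clusterings through an optimal transport problem of exponential size. In this article, we study its approximation within an additive error $\epsilon$, for the Rand distance and an unbounded number of clusters. We consider normalized evidential clusterings of $n$ objects, with at most $n$ clusters and at most $n$ focal sets per object. For these inputs we give a deterministic algorithm with running time $2^{\mathrm{poly}(1/\epsilon)(1+\mathsf N)(1+\mathsf H)}L^{O(1)}$. Here $L$ is the input length, the mean nonspecificity $\mathsf N$ measures ambiguity, and the mean entropy $\mathsf H$ measures partial assignment. Under the Gap Exponential Time Hypothesis, the product in the exponent is optimal for every positive ambiguity weight and every sufficiently small fixed $\epsilon$, and quasi-polynomial time is necessary. By contrast, polynomial time suffices for fixed $\epsilon$ whenever one of the two clusterings is rough, fuzzy or possibilistic.

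**Key words:** Soft clustering, Belief functions, Rand index, Optimal transport, Approximation schemes

## 1. Introduction

External evaluation judges a clustering by comparing it with another one. For soft clusterings, the comparison has to account for two kinds of uncertainty. *Ambiguity* arises when an object is only known to lie in a set of clusters, as in rough clustering. *Partial assignment* arises when an object divides its weight among several alternatives, as in fuzzy clustering. Evidential clustering allows both [1, 3].

Campagner, Ciucci and Denœux [1] introduced a construction that handles all these cases. They regard a soft clustering as a random set of hard clusterings, and compare two such random sets by optimal transport. This yields the *transport-based measure* $d^E_\alpha$, where $\alpha\in[0,1]$ is the weight given to ambiguity.

The obstacle to using this measure is its cost. Its definition nests three optimizations over exponentially large domains: a minimum over couplings, a maximum over the hard clusterings compatible with one input, and a minimum over those compatible with the other. The authors of [1] noted that it is NP-hard, and proposed sampling procedures and efficiently computable surrogates. They left open the error of the surrogates and the complexity of the fuzzy case. Behind both problems lies a more basic one: can the measure itself be computed to a prescribed accuracy?

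In this article, we answer this question for the Rand distance and additive error $\epsilon$. We assume that the mass functions are normalized, and that neither the number of clusters nor the number of focal sets of an object exceeds the number of objects. Let $\mathsf N$ be the mean nonspecificity, $\mathsf H$ the mean entropy and $L$ the input length (see Section 2.1). Our main result is an algorithm with running time

$$2^{\mathrm{poly}(1/\epsilon)\,(1+\mathsf N)(1+\mathsf H)}\;L^{O(1)},$$

together with a matching lower bound. For fixed $\alpha>0$ and sufficiently small fixed $\epsilon$, the exponent cannot be $o((1+\mathsf N)(1+\mathsf H))$ unless the Gap Exponential Time Hypothesis (Gap-ETH) fails. Thus, the cost of a comparison is governed by the *product* of the two kinds of uncertainty. For fixed $\epsilon$, either kind alone can be handled in polynomial time, while their combination takes quasi-polynomial time.

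We first reduce the measure to a problem over object-wise couplings (Section 3). We then derive the algorithm, and faster versions of it for rough, fuzzy and possibilistic clusterings (Section 4). Finally, we prove the lower bounds (Section 5). There we also show that the base distance matters: for the partition distance and $\alpha=0$, achieving some constant error is already NP-hard.

## 2. Background and Related Work

We recall soft clusterings in Section 2.1 and the transport-based measure in Section 2.2, and discuss earlier work in Section 2.3. Appendix A states the concentration inequalities and complexity hypotheses that we use.

### 2.1. Soft Clustering

Let $X$ be a set of $n$ objects and $\Omega$ a set of $k\ge2$ cluster labels. A *hard clustering* is a map $C:X\to\Omega$. An *evidential clustering* is a family $M=\{m_x\}_{x\in X}$ of normalized mass functions, that is, probability distributions on the nonempty subsets of $\Omega$. The sets of positive mass are called *focal*. The clustering is:

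- *rough* if each $m_x$ has a single focal set, denoted by $R(x)$;
- *fuzzy* if all focal sets are singletons;
- *possibilistic* if the focal sets of each $m_x$ are nested.

A rough clustering $R$ determines the set $\mathcal C(R)=\{C: C(x)\in R(x)\text{ for all }x\}$ of compatible hard clusterings. An evidential clustering $M$ determines a random rough clustering $R\sim M$, in which the sets $R(x)\sim m_x$ are independent.

An input consists of two evidential clusterings $M,M'$, given by lists of focal sets with rational masses, and a rational $\alpha\in[0,1]$. Its length is $L$. Unless stated otherwise, we assume the following size condition:

**(S)** $k\le n$, and every mass function has at most $n$ focal sets.

With logarithms in base 2, and $H$ denoting the Shannon entropy, we put

$$\mathsf N(M)=\frac1n\sum_x\sum_A m_x(A)\log|A|,\qquad \mathsf N=\max\{\mathsf N(M),\mathsf N(M')\},$$

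$$\mathsf H=\frac1n\sum_x\min\{H(m_x),H(m'_x)\}.$$

The quantity $\mathsf N(M)$ is the average nonspecificity of Dubois and Prade [5]. We have $\mathsf N=0$ when both clusterings are fuzzy, and $\mathsf H=0$ when one of them is rough. In general, $\mathsf N\le\log k$ and $\mathsf H\le\log n$.

### 2.2. The Transport-based Measure

Let $d(C,C')$ be the number of ordered pairs of distinct objects that are together in exactly one of $C,C'$, divided by $n^2$. Thus, $d=\frac{n-1}{n}(1-\mathsf{Rand})$, and all the measures below differ from those of [1] by this same factor. For rough clusterings, define

$$d_0^R(R,R')=\min_{C\in\mathcal C(R)}\min_{C'\in\mathcal C(R')}d(C,C'),\qquad h(R,R')=\max_{C\in\mathcal C(R)}\min_{C'\in\mathcal C(R')}d(C,C').$$

The Hausdorff distance is $d_1^R(R,R')=\max\{h(R,R'),h(R',R)\}$, and $d_\alpha^R=\alpha d_1^R+(1-\alpha)d_0^R$. The *transport-based measure* is

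$$d_\alpha^E(M,M')=\min\ \mathbb E\,d_\alpha^R(R,R'),$$

where the minimum is over all couplings of $R\sim M$ and $R'\sim M'$. Such a coupling may correlate different objects. The triangle inequality for $d$ gives

$$|d_\alpha^R(R,R')-d_\alpha^R(\tilde R,R')|\le d_1^R(R,\tilde R).\tag{1}$$

We will use an additional label $*$, with the convention that *each object labelled $*$ forms a cluster by itself*. The above definitions and Eq. (1) remain valid.

Let $\Gamma(C,C')$ be the contingency table, that is, the distribution of $(C(x),C'(x))$ for a uniform object $x$. Given any distribution $\Gamma$ on pairs of labels, draw $(a,b)$ and $(a',b')$ from it independently. Let $Q(\Gamma)$ be the probability that exactly one of the events $a=a'\ne *$ and $b=b'\ne *$ occurs. Then

$$|d(C,C')-Q(\Gamma(C,C'))|\le\frac1n,\qquad |Q(\Gamma)-Q(\Gamma')|\le\|\Gamma-\Gamma'\|_1.\tag{2}$$

The first inequality accounts for drawing the same object twice. The second holds because total variation distance is subadditive over the two draws.

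### 2.3. Earlier Algorithms and Hardness Results

The extensions of the Rand index in [3, 4] compare two soft clusterings one pair of objects at a time. So does the surrogate $\mathsf{Rand}_\alpha$ of [1]. The sampling procedures of [1, 2] draw compatible hard clusterings, and their accuracy depends on the tails of an instance-dependent distribution. To our knowledge, no approximation scheme for $d^E_\alpha$ with an unbounded number of clusters has been published, even for rough clusterings.

Taşkesen et al. [6] proved that optimal transport with independent coordinates is #P-hard, for a different cost. The closest algorithmic result is due to Liu et al. [7], who give a multiplicative approximation scheme for the least Rand distance between two clusterings with prescribed cluster sizes. That problem is strongly NP-hard [8]. It corresponds to the large-$n$ limit of our fuzzy case when all objects have the same memberships, and involves no ambiguity.

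Our proofs draw on several known ideas. Approximation schemes for dense problems go back to [9, 10]. Lemma 3.2 is a standard multiplicative-weights form of the regularity lemma of Trevisan, Tulsiani and Vadhan [11], and counting the outcomes of such a procedure to obtain small covers appears in [12]. Sparse approximation of mixed strategies is due to [13, 14]. Splitting a formula into about $\sqrt m$ groups follows the lower bounds for free games [15, 16]. Those lower bounds show that dense problems over large alphabets generally have no polynomial-time approximation scheme, so the positive results below depend on the structure of the Rand distance.

## 3. An Object-wise Representation of the Transport-based Measure

In this section, we remove the three exponential optimizations from the definition of $d_\alpha^E$. Section 3.1 shows that a compatible clustering needs only $O(1/\epsilon)$ labels. Section 3.2 replaces compatible clusterings by short lists of rules, and Section 3.3 replaces arbitrary couplings by object-wise ones.

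Throughout the section, $1/\epsilon\ge2$ is an integer, (S) holds, and $n\ge n_0(\epsilon)$. Every application of the maximal inequality (A.1) will involve at most $2^{\mathrm{poly}(1/\epsilon)\log^2n}$ averages. We can therefore choose $n_0(\epsilon)=\mathrm{poly}(1/\epsilon)$ so that $1/n\le\epsilon$ and the right-hand side of (A.1) is always at most $\epsilon$.

### 3.1. Reduction of the Frame

Small clusters contribute little to the Rand distance, so we would like to replace them by the label $*$. This is legitimate only for objects that can actually be dispersed into small clusters. The next lemma shows that the remaining objects are confined to a bounded set of labels.

**Lemma 3.1.** *Given $M$, one can compute in polynomial time sets $K\subseteq\Lambda\subseteq\Omega$, with $|K|\le1/\epsilon$ and $|\Lambda|\le(1+2^{\mathsf N(M)/\epsilon})/\epsilon$, that have the following property. Put*

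$$\tilde A=\begin{cases}A&\text{if }A\subseteq K,\\ (A\cap\Lambda)\cup\{*\}&\text{otherwise,}\end{cases}$$

*and let $\tilde R$ be obtained by applying this map to each set of $R\sim M$. Then $\mathbb E\,d_1^R(R,\tilde R)\le7\epsilon$.*

*Proof.* Let $\bar m=\frac1n\sum_xm_x$. Consider the network with the following arcs:

- from the source to each focal set $A$ of $\bar m$, with capacity $\bar m(A)$;
- from $A$ to each label $a\in A$, with infinite capacity;
- from each label to the sink, with capacity $\epsilon$.

Compute a maximum flow, and let $K$ be the set of labels reachable from the source in the residual network. Every label in $K$ carries flow $\epsilon$, so $|K|\le1/\epsilon$. A set $A\not\subseteq K$ is not reachable, so its source arc is saturated. Dividing its outgoing flow by $\bar m(A)$, we obtain a distribution $\nu_A$ on $A$, and

$$\sum_{A\not\subseteq K}\bar m(A)\nu_A(a)\le\epsilon\quad\text{for every }a\in\Omega.\tag{3}$$

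Let $D$ be the least positive integer with $\bar m\{A:|A|>D\}\le\epsilon$. By Markov's inequality, $D\le2^{\mathsf N(M)/\epsilon}$. Let $\Lambda$ consist of $K$ and of the labels $a$ with $\bar m\{A:a\in A,\ |A|\le D\}>\epsilon$. There are at most $D/\epsilon$ such labels.

First, let $C\in\mathcal C(R)$. Replacing the labels outside $\Lambda$ by $*$ gives an element $\tilde C$ of $\mathcal C(\tilde R)$. Every dissolved cluster has relative size at most

$$Z_1=\frac1n|\{x:|R(x)|>D\}|+\max_{a\notin\Lambda}\frac1n|\{x:a\in R(x),\ |R(x)|\le D\}|,$$

where an empty maximum is $0$. Hence $d(C,\tilde C)\le Z_1$. By (A.1), $\mathbb EZ_1\le3\epsilon$.

Conversely, draw $b_x\sim\nu_{R(x)}$ independently for all $x$ with $R(x)\not\subseteq K$, and put $Z_2=\max_a\frac1n|\{x:b_x=a\}|$. By Eq. (3) and (A.1), $\mathbb EZ_2\le2\epsilon$. Given $\tilde C\in\mathcal C(\tilde R)$, relabel each object $x$ with $\tilde C(x)=*$ by $b_x$. This gives some $C\in\mathcal C(R)$. No pair is separated, and each newly joined pair contains a relabelled object. Each cluster receives at most $nZ_2$ relabelled objects, so $d(C,\tilde C)\le2Z_2$.

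Thus, $d_1^R(R,\tilde R)\le Z_1+2Z_2$, and the claim follows. □

**Example 3.1.** Let half of the objects belong to $\omega_1$ with certainty, and let the others have uniform fuzzy membership over the remaining labels. If $\frac1{2(k-1)}\le\epsilon<\frac12$, then $K=\Lambda=\{\omega_1\}$. The reduced clustering is hard, and consists of one cluster and $n/2$ singletons.

Apply the lemma to $M$ and $M'$, obtaining $(K,\Lambda)$ and $(K',\Lambda')$. Let $\tilde M,\tilde M'$ be the resulting evidential clusterings. Every coupling of $M,M'$ induces a coupling of $\tilde M,\tilde M'$. Every coupling of the latter arises in this way, as we can draw $R$ given $\tilde R$ and $R'$ given $\tilde R'$. Therefore, by Eq. (1),

$$|d_\alpha^E(M,M')-d_\alpha^E(\tilde M,\tilde M')|\le14\epsilon.\tag{4}$$

Call a nonempty set $A$ *reduced* for $M$ if $A\subseteq K$ or $*\in A\subseteq\Lambda\cup\{*\}$. Put $w=2/\epsilon+1$. A *window* for $M$ is a set $I$ with

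$$K\cup\{*\}\subseteq I\subseteq\Lambda\cup\{*\},\qquad|I|\le w.$$

The same notions apply to $M'$. Every reduced set meets every window. Moreover:

**(W)** If all sets of $R$ are reduced, every $C\in\mathcal C(R)$ is within distance $\epsilon$ of an element of $\mathcal C(R)$ that takes its values in a window.

Indeed, keep the labels of $K$ and the labels used by more than $\epsilon n$ objects, and replace the others by $*$. This preserves compatibility, and only clusters of relative size at most $\epsilon$ are dissolved.

Let $\lambda=2+\max\{|\Lambda|,|\Lambda'|\}$. We call a family *small* if it has at most $\lambda^{\mathrm{poly}(1/\epsilon)}$ members. Note that $\lambda\le n+2$ and $\log\lambda\le\mathrm{poly}(1/\epsilon)(1+\mathsf N)$. The windows form a small family, and so do the words of length $\mathrm{poly}(1/\epsilon)$ over a small family.

### 3.2. Comparison between Rough Clusterings

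Let $Z$ be a finite set. A *profile* is a family $p=(p_x)_{x\in X}$ of distributions on $Z$, and a *test* is a family $t=(t_x)_{x\in X}$ of functions $Z\to[-1,1]$. We write $\langle p,t\rangle=\frac1n\sum_{x,z}p_x(z)t_x(z)$. The *tilt* of a profile $p^0$ by a word $t^1\cdots t^r$ of tests is the profile

$$p'_x(z)\ \propto\ p^0_x(z)\prod_{j=1}^r\Big(1+\frac\epsilon2\,t^j_x(z)\Big).$$

The following lemma is standard (see Section 2.3), and we prove it for completeness. The Kullback–Leibler divergence $\mathrm{KL}$ is measured in nats.

**Lemma 3.2.** *Let $\mathcal T$ be a set of tests closed under negation, and suppose that $\frac1n\sum_x\mathrm{KL}(p_x\|p_x^0)\le\kappa$. Then there is a word over $\mathcal T$, of length at most $4\kappa/\epsilon^2$, such that the corresponding tilt $p'$ of $p^0$ satisfies $|\langle p-p',t\rangle|\le\epsilon$ for all $t\in\mathcal T$.*

*Proof.* Start with the empty word. As long as the current tilt $p'$ satisfies $\langle p-p',t\rangle>\epsilon$ for some $t\in\mathcal T$, append $t$. Put $\eta=\epsilon/2$. This step decreases $\frac1n\sum_x\mathrm{KL}(p_x\|p'_x)$ by

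$$\frac1n\sum_x\Big[\mathbb E_{p_x}\ln(1+\eta t_x)-\ln\big(1+\eta\,\mathbb E_{p'_x}t_x\big)\Big]\ \ge\ \eta\langle p-p',t\rangle-\eta^2\ >\ \frac{\epsilon^2}4,$$

because $u-u^2\le\ln(1+u)\le u$ for $|u|\le\frac12$. The average divergence is initially at most $\kappa$ and remains nonnegative. □

We use tilts twice, first for the minimizing clustering and then for the maximizing one. Let $T=\lceil4\epsilon^{-2}\ln w\rceil$. Below, $I$ is a window and $A$ a reduced set for $M$, while $J$ is a window and $B$ a reduced set for $M'$.

**Definition 3.1.** A *response rule* for $(I,J)$ is a kernel

$$q(b\mid a,B)\ \propto\ \mathbb 1_{b\in B\cap J}\prod_{j=1}^r\Big(1+\frac\epsilon2W_j(a,b)\Big),\qquad a\in I,$$

where $r\le T$ and $W_j:I\times J\to\{-1,1\}$. Let $\mathcal Q_I$ be the set of these rules, over all $J$. Let $\mathcal T_I$ be the set of functions

$$t(a,B)=\sum_bq(b\mid a,B)\,W(a,b),$$

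where $q$ is a response rule for some $(I,J)$ and $W:I\times J\to\{-1,1\}$. A *selection rule* for $I$ is a kernel

$$p(a\mid A,B)\ \propto\ \mathbb 1_{a\in A\cap I}\prod_{j=1}^r\Big(1+\frac\epsilon2t_j(a,B)\Big),$$

where $r\le T$ and $t_j\in\mathcal T_I$.

Let $\rho$ be a distribution on pairs of reduced sets, $p$ a selection rule for $I$, and $q\in\mathcal Q_I$. Define

$$\Gamma(\rho,p,q)(a,b)=\sum_{A,B}\rho(A,B)\,p(a\mid A,B)\,q(b\mid a,B),\qquad\Psi(\rho,p)=\min_{q\in\mathcal Q_I}Q(\Gamma(\rho,p,q)).$$

Let $l(\rho)$ and $u(\rho)$ be the minimum and the maximum of $\Psi(\rho,p)$ over all windows and selection rules. Define $u'(\rho)$ in the same way as $u(\rho)$, with the roles of $M$ and $M'$ exchanged, and put

$$v_\alpha(\rho)=\alpha\max\{u(\rho),u'(\rho)\}+(1-\alpha)\,l(\rho).$$

Let $\mathcal G$ consist of the functions $g(A,B)=\sum_ap(a\mid A,B)\,t(a,B)$, where $p$ is a selection rule for some $I$ and $t\in\mathcal T_I$, together with their counterparts for the exchanged roles. These functions take values in $[-1,1]$, and $\mathcal G$ is closed under negation. All the families just defined are small.

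Write $\rho(g)$ for the expectation of $g$ under $\rho$, and $\|\rho-\rho'\|_{\mathcal G}=\max_{g\in\mathcal G}|\rho(g)-\rho'(g)|$. The $\ell_1$ norm of a table is its largest inner product with a sign table $W$. Hence $\|\Gamma(\rho,p,q)-\Gamma(\rho',p,q)\|_1\le\|\rho-\rho'\|_{\mathcal G}$, and Eq. (2) gives

$$|v_\alpha(\rho)-v_\alpha(\rho')|\le\|\rho-\rho'\|_{\mathcal G}.\tag{5}$$

The rules do not depend on $\rho$. The next theorem shows that they nonetheless suffice for every pair of rough clusterings with reduced sets.

**Theorem 3.1.** *Let the sets of $R$ and $R'$ be reduced for $M$ and $M'$, respectively. Let $\rho$ be the distribution of $(R(x),R'(x))$ for a uniform object $x$. Then $|d_\alpha^R(R,R')-v_\alpha(\rho)|\le5\epsilon$.*

*Proof.* Put $f(C)=\min_{C'\in\mathcal C(R')}d(C,C')$. Given a window $I$ and a profile $p$ with each $p_x$ supported on $R(x)\cap I$, define

$$\Gamma(p,q)(a,b)=\frac1n\sum_xp_x(a)\,q(b\mid a,R'(x)),\qquad\Psi_I(p)=\min_{q\in\mathcal Q_I}Q(\Gamma(p,q)).$$

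We regard a hard clustering as a profile of point masses. We regard a selection rule $p$ as the profile $p(\cdot\mid R(x),R'(x))$, so that $\Psi_I(p)=\Psi(\rho,p)$. Finally, $t\in\mathcal T_I$ defines the test $t_x(a)=t(a,R'(x))$. The argument used for Eq. (5) gives

$$|\Psi_I(p)-\Psi_I(p')|\le\max_{t\in\mathcal T_I}|\langle p-p',t\rangle|.\tag{6}$$

We claim that every $C\in\mathcal C(R)$ with values in $I$ satisfies

$$|f(C)-\Psi_I(C)|\le3\epsilon.\tag{7}$$

By (W), some $C'\in\mathcal C(R')$ with values in a window $J$ has $d(C,C')\le f(C)+\epsilon$. Apply Lemma 3.2 to $C'$, with $p_x^0$ uniform on $R'(x)\cap J$, with $\kappa=\ln w$, and with the tests $W(C(x),\cdot)$. The resulting tilt is given by a response rule $q$, and $\|\Gamma(C,q)-\Gamma(C,C')\|_1\le\epsilon$. By Eq. (2), $\Psi_I(C)\le f(C)+3\epsilon$.

Conversely, given $q\in\mathcal Q_I$, draw the labels $C'(x)\sim q(\cdot\mid C(x),R'(x))$ independently. By (A.1), applied to all sign tables, some outcome has $\|\Gamma(C,C')-\Gamma(C,q)\|_1\le\epsilon$. Hence $f(C)\le\Psi_I(C)+2\epsilon$, which proves Eq. (7).

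Now let $C\in\mathcal C(R)$ be arbitrary. By (W), we can move it into a window $I$ while changing $f$ by at most $\epsilon$. Apply Lemma 3.2 to the moved clustering, with $p_x^0$ uniform on $R(x)\cap I$, with $\kappa=\ln w$, and with the tests $\mathcal T_I$. By Eqs. (6) and (7), the resulting selection rule $p$ satisfies $|f(C)-\Psi(\rho,p)|\le5\epsilon$.

Conversely, given a selection rule $p$ for $I$, draw $C(x)\sim p(\cdot\mid R(x),R'(x))$ independently. By (A.1), some outcome agrees with $p$ within $\epsilon$ on all tests in $\mathcal T_I$. For this outcome, $|f(C)-\Psi(\rho,p)|\le4\epsilon$.

Taking minima and maxima, we obtain $|d_0^R(R,R')-l(\rho)|\le5\epsilon$ and $|h(R,R')-u(\rho)|\le5\epsilon$. By symmetry, $|h(R',R)-u'(\rho)|\le5\epsilon$. □

### 3.3. Extension to Evidential Clusterings

Define the polytope

$$\Pi=\Big\{\frac1n\sum_x\pi_x\ :\ \pi_x\text{ is a coupling of }\tilde m_x\text{ and }\tilde m'_x\Big\},$$

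and put $V=\min_{\rho\in\Pi}v_\alpha(\rho)$. The description of $\Pi$ has polynomial size, since it couples each object separately.

**Theorem 3.2.** $|d_\alpha^E(M,M')-V|\le23\epsilon$.

*Proof.* By Eq. (4), it suffices to show that $|d_\alpha^E(\tilde M,\tilde M')-V|\le9\epsilon$. For a coupling $(R,R')$ of $\tilde M$ and $\tilde M'$, let $\hat\rho$ be the empirical distribution of the pairs $(R(x),R'(x))$.

For the upper bound, let $\rho=\frac1n\sum_x\pi_x$ attain $V$, and draw $(R(x),R'(x))\sim\pi_x$ independently. By (A.1), $\mathbb E\|\hat\rho-\rho\|_{\mathcal G}\le\epsilon$. Theorem 3.1 and Eq. (5) give $d_\alpha^E(\tilde M,\tilde M')\le V+6\epsilon$.

For the lower bound, consider an arbitrary coupling. By the minimax theorem,

$$\min_{\rho\in\Pi}\|\hat\rho-\rho\|_{\mathcal G}=\max_{g\in\operatorname{conv}\mathcal G}e(g),\qquad\text{where }e(g)=\hat\rho(g)-\max_{\rho\in\Pi}\rho(g).$$

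By (S), all these distributions are supported on a fixed set of at most $n^3$ pairs. Given a convex combination $g$, sample $O(\epsilon^{-2}\log n)$ members of $\mathcal G$ according to its weights. By Hoeffding's inequality and a union bound, with positive probability their average is within $\epsilon$ of $g$ on all those pairs. Let $\mathcal G^*$ be the set of all averages of that many members of $\mathcal G$. Then $\log|\mathcal G^*|\le\mathrm{poly}(1/\epsilon)\log^2n$, and

$$\min_{\rho\in\Pi}\|\hat\rho-\rho\|_{\mathcal G}\le2\epsilon+\max_{g\in\mathcal G^*}e(g).$$

Fix $g\in\mathcal G^*$. For each $x$, linear programming duality gives functions $\phi_x,\psi_x$ on the focal sets of $\tilde m_x,\tilde m'_x$ such that

$$g(A,B)\le\phi_x(A)+\psi_x(B),\qquad\tilde m_x(\phi_x)+\tilde m'_x(\psi_x)=\max_{\pi_x}\pi_x(g).$$

Replace $\psi_x(B)$ by $\max_A[g(A,B)-\phi_x(A)]$, and then $\phi_x(A)$ by $\max_B[g(A,B)-\psi_x(B)]$. The pair remains feasible and optimal, and each function now takes values in an interval of length 2. We obtain

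$$e(g)\le\frac1n\sum_x\big[\phi_x(R(x))-\tilde m_x(\phi_x)\big]+\frac1n\sum_x\big[\psi_x(R'(x))-\tilde m'_x(\psi_x)\big].$$

Each sum involves only one of the two rough clusterings. Its terms are therefore independent and centered, whatever the coupling. Applying (A.1) to the two sums separately gives $\mathbb E\max_{g\in\mathcal G^*}e(g)\le2\epsilon$.

By Eq. (5), $\mathbb E\,v_\alpha(\hat\rho)\ge V-4\epsilon$. By Theorem 3.1, $\mathbb E\,d_\alpha^R(R,R')\ge V-9\epsilon$. □

## 4. Approximation Schemes

The function $v_\alpha$ need not be convex, so we still have to explain how to minimize it over $\Pi$. We treat the general case in Section 4.1, and the special classes of soft clusterings in Section 4.2.

### 4.1. General Evidential Clusterings

We apply Lemma 3.2 a third time, now to the coupling. The divergence of a coupling from the independent one is a mutual information, and this is how $\mathsf H$ enters the running time.

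**Theorem 4.1.** *There is a deterministic algorithm that, given normalized evidential clusterings $M,M'$ satisfying (S), $\alpha\in[0,1]$ and $\epsilon\in(0,\frac12]$, computes the transport-based Rand distance $d_\alpha^E(M,M')$ within additive error $\epsilon$ in time*

$$2^{\mathrm{poly}(1/\epsilon)(1+\mathsf N)(1+\mathsf H)}L^{O(1)}.$$

*In particular, its running time is at most $L^{\mathrm{poly}(1/\epsilon)\log L}$.*

*Proof.* By rescaling, it suffices to achieve error $O(\epsilon)$ when $1/\epsilon$ is an integer. If $n<n_0(\epsilon)$, there are at most $n^n$ focal rough clusterings on each side and at most $n^n$ hard clusterings. Enumeration and linear programming then give the exact value in time $2^{\mathrm{poly}(1/\epsilon)}L^{O(1)}$.

Otherwise, compute $\tilde M$, $\tilde M'$, the rules of Definition 3.1, and an integer $\kappa\in[\mathsf H,\mathsf H+2]$. For every word over $\mathcal G$ of length at most $4\kappa/\epsilon^2$, proceed as follows:

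1. Tilt the profile $(\tilde m_x\otimes\tilde m'_x)_x$ by the word, and let $\rho'$ be the average of the result over $x$.
2. Check by linear programming whether $\|\rho'-\rho\|_{\mathcal G}\le\epsilon$ for some $\rho\in\Pi$.
3. If so, record $v_\alpha(\rho')$.

The output is the least recorded value. By Eq. (5), every recorded value is at least $V-\epsilon$.

Let $\rho=\frac1n\sum_x\pi_x$ attain $V$. Mutual information is bounded by either marginal entropy, and applying a map does not increase entropy. Hence

$$\mathrm{KL}(\pi_x\,\|\,\tilde m_x\otimes\tilde m'_x)\le\min\{H(m_x),H(m'_x)\}.$$

By Lemma 3.2, one of the words gives $\|\rho'-\rho\|_{\mathcal G}\le\epsilon$. Its value is recorded and is at most $V+\epsilon$. By Theorem 3.2, the total error is at most $24\epsilon$.

Since $\mathcal G$ is small, the number of words is

$$|\mathcal G|^{O((1+\mathsf H)/\epsilon^2)}\le2^{\mathrm{poly}(1/\epsilon)(1+\mathsf N)(1+\mathsf H)}.$$

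All rules and tests take rational values with $\mathrm{poly}(1/\epsilon)$ bits, and they are evaluated on at most $n^3$ pairs of sets. Each word is therefore processed, in exact arithmetic, in time $\lambda^{\mathrm{poly}(1/\epsilon)}L^{O(1)}$. □

**Remark.** Without (S), the same analysis applies when $n\ge\mathrm{poly}(1/\epsilon)\log^2L$, because $k$ and the number of relevant pairs of sets are polynomial in $L$. For smaller $n$, enumeration takes time $L^{O(n)}$. Thus, time $L^{\mathrm{poly}(1/\epsilon)\log^2L}$ suffices for all normalized inputs.

### 4.2. Rough, Fuzzy and Possibilistic Clusterings

The dependence on $\mathsf H$ disappears as soon as one of the two inputs belongs to one of the special classes. This includes the evaluation of any evidential clustering against a hard ground truth.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, suppose that one of $M,M'$ is rough, fuzzy or possibilistic, or that $\alpha=0$. Then additive error $\epsilon$ can be achieved in time*

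$$2^{\mathrm{poly}(1/\epsilon)(1+\mathsf N)}L^{O(1)}\le k^{\mathrm{poly}(1/\epsilon)}L^{O(1)}.$$

*In particular, time $2^{\mathrm{poly}(1/\epsilon)}L^{O(1)}$ suffices for two fuzzy clusterings.*

*Proof.* As before, we may assume $n\ge n_0(\epsilon)$, and it suffices to compute $V$ within $O(\epsilon)$. By symmetry, let $M$ be the special input.

If $M$ is rough, then $\mathsf H=0$. If $M$ is fuzzy, then $|\Lambda|\le2/\epsilon$, so each $\tilde m_x$ has at most $w$ focal sets. We can then run the algorithm with $\kappa=\lceil\log w\rceil$.

Let $M$ be possibilistic. The map $A\mapsto\tilde A$ preserves inclusion. Hence $\tilde m_x$ is the law of $A_x(\theta)$, where $\theta$ is uniform on $(0,1]$ and $A_x(\cdot)$ is a decreasing family of focal sets. By Definition 3.1, each $g\in\mathcal G$ depends on either of its arguments only through its intersection with a fixed set of at most $(T+1)w$ labels.

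Put $S=(T+1)w/\epsilon$, and replace $A_x(\theta)$ by $A_x(\lceil S\theta\rceil/S)$. The membership of a given label changes with probability at most $1/S$. Thus, the value of a given $g$ changes with probability at most $\epsilon$, however $\theta$ is coupled with the other argument.

Every coupling of the old or the new mass function with $\tilde m'_x$ lifts to a coupling of $\theta$ with $\tilde m'_x$. Consequently, every point of the old polytope $\Pi$ is within $2\epsilon$ of the new one in $\|\cdot\|_{\mathcal G}$, and conversely. By Eq. (5), $V$ changes by at most $2\epsilon$. The new mass functions have at most $S$ focal sets, so we can use $\kappa=\lceil\log S\rceil$.

Finally, let $\alpha=0$. Then $V=\min_{p,q}\min_{\rho\in\Pi}Q(\Gamma(\rho,p,q))$. Enumerate the pairs of rules $p,q$, and the probability tables $\Gamma$ on their windows whose entries are multiples of $\epsilon/w^2$. These form a small family. Record $Q(\Gamma)$ if some $\rho\in\Pi$ satisfies $\|\Gamma(\rho,p,q)-\Gamma\|_1\le\epsilon$, which is a linear feasibility problem. Every probability table on the windows is within $\epsilon$ of such a grid table. By Eq. (2), the least recorded value is within $\epsilon$ of $V$. □

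## 5. Lower Bounds

In Section 5.1, we show that the exponent of Theorem 4.1 is optimal for small fixed $\epsilon$. In Section 5.2, we consider the special classes and the partition distance. All the instances that we construct satisfy (S).

We start with a version of the usual device for making one direction of a Hausdorff distance dominate.

**Lemma 5.1.** *Let $R,R'$ be rough clusterings of $n$ objects, and let $\omega,\omega'$ be new labels. Form $R_+,R'_+$ by adding $2n$ objects whose set is $\{\omega,\omega'\}$ in $R_+$ and $\{\omega\}$ in $R'_+$. Then*

$$9\,d_\alpha^R(R_+,R'_+)=2\alpha+\alpha\,h(R,R')+(1-\alpha)\,d_0^R(R,R').$$

*Proof.* An old object and a new object are never together, so the two blocks contribute separately. Distances on the old block are divided by 9. The new block contributes 0 to $d_0^R$ and to $h(R'_+,R_+)$. It contributes $2/9$ to $h(R_+,R'_+)$, attained by a balanced split. Since $h(R'_+,R_+)\le1/9$, the Hausdorff distance is $(2+h(R,R'))/9$. □

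### 5.1. Ambiguity Combined with Partial Assignment

In the following reduction, the coupling stores a truth assignment. Each of $G$ groups of objects has entropy at most $\ell$ and stores $\ell$ variables. A cluster label reads one variable from every group, which requires about $2^G$ labels. Thus, nonspecificity about $G$ and entropy $\ell$ suffice to encode $G\ell$ variables.

**Theorem 5.1.** *There is a constant $c_0>0$ with the following property. Fix a rational $\alpha\in(0,1]$, and consider the problem of computing the transport-based Rand distance $d_\alpha^E$ within additive error $c_0\alpha$, on inputs satisfying (S).*

- *Under Gap-ETH, it cannot be solved in time $2^{o((1+\mathsf N)(1+\mathsf H))}L^{O(1)}$, nor in time $L^{o(\log L)}$.*
- *Under ETH, it cannot be solved in time $L^{\log L/(\log\log L)^c}$, for some constant $c$.*

*Proof.* Take an instance of Gap-SAT (Appendix A) with $m$ clauses, and let $1\le\ell\le m$ be an integer.

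*Groups and layers.* Each variable shares a clause with at most $2\Delta$ others. Color the variables greedily with $2\Delta+1$ colors so that variables sharing a clause have different colors. Cut each color class into *groups* of $\ell$ variables, padding its last group with dummy variables. The number of groups is $G\le(2\Delta+4)m/\ell$, and no clause contains two variables of one group.

Each group meets at most $\Delta\ell$ clauses. A second greedy coloring therefore partitions the clauses into $r\le3\Delta\ell$ *layers*, so that no two clauses of a layer meet a common group. For a layer $i$ and a group $g$, let $j(i,g)$ be the position of the unique variable of $g$ that occurs in layer $i$. If there is none, choose the position arbitrarily.

Let $P_i\subseteq\{0,1\}^G$ consist of the strings $\beta$ that satisfy all clauses of layer $i$ when variable $j(i,g)$ of group $g$ receives the value $\beta_g$. This set is nonempty, because the clauses of a layer have disjoint variables. For an assignment $y=(y_{g,j})$, put $y[i]=(y_{g,j(i,g)})_g$.

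If $y$ satisfies the formula, then $y[i]\in P_i$ for all $i$. If $y$ violates at least $\delta m$ clauses, some layer $i$ contains at least $\delta m/r$ of them. Each of these clauses requires a change in its own groups. Hence

$$y[i]\text{ differs from every }\beta\in P_i\text{ in at least }\gamma G\text{ positions},\qquad\gamma=\frac{\delta}{3\Delta(2\Delta+4)}.\tag{8}$$

*Construction.* Identify the layers with distinct nonzero vectors of $\mathbb F_2^u$, where $r<2^u\le2r$. The labels used by $M$ are the pairs $(i,e)$, with $e\in\{0,1\}$. Those used by $M'$ are the triples $(i,\beta,e)$, with $\beta\in P_i$. There are two blocks of $s$ objects each.

- The *main objects* are divided equally among the groups. For an object of group $g$, the two mass functions are the laws of

$$A(\xi)=\{(i,\xi_{j(i,g)})\}_{i},\qquad B(\eta)=\{(i,\beta,\eta_{j(i,g)}\oplus\beta_g)\}_{i,\ \beta\in P_i},$$

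  for $\xi$ and $\eta$ uniform on $\{0,1\}^\ell$.

- The *tag objects* are divided equally among the vectors $z\in\mathbb F_2^u$. An object with vector $z$ has the single focal sets

$$\{(i,\langle i,z\rangle)\}_i,\qquad\{(i,\beta,\langle i,z\rangle)\}_{i,\ \beta\in P_i}.$$

Let $s$ be the least multiple of $G2^u$ that exceeds $4r2^G+2^\ell+18G\ln(2G\ell)$. Finally, add $4s$ objects as in Lemma 5.1, and call the resulting clusterings $M_+,M'_+$. They satisfy (S) and can be constructed in time $m^{O(1)}2^{O(G+\ell)}$. Moreover,

$$L\le2^{O(G+\ell)},\qquad\mathsf N\le G+\log r,\qquad\mathsf H\le\ell.\tag{9}$$

Below, $R,R'$ denote the random rough clusterings of the $2s$ main and tag objects.

*Satisfiable formulas.* Let $y$ be a satisfying assignment. For each main object of group $g$, independently, draw $\xi$ uniformly and set $\eta=\xi\oplus y_g$. This defines a coupling. The injective map $(i,e)\mapsto(i,y[i],e)$ sends $R(x)$ into $R'(x)$ for every $x$. Thus, every element of $\mathcal C(R)$ has a relabeling in $\mathcal C(R')$, and $h(R,R')=d_0^R(R,R')=0$. By Lemma 5.1,

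$$d_\alpha^E(M_+,M'_+)=\frac{2\alpha}9.$$

*Formulas far from satisfiable.* Consider any coupling. Extend it with vectors $\xi_x,\eta_x$ that generate the sets of the main objects, drawn from their conditional laws. The vectors $\xi_x$ are then independent and uniform. By Hoeffding's inequality, the following event has probability at least $1-G\ell e^{-s/(18G)}\ge\frac12$: for all $g$ and $j$, at least a third of the main objects $x$ of group $g$ have $\xi_{x,j}=0$.

Fix an outcome in this event. Define $y_{g,j}$ as a most frequent value of $\eta_{x,j}$ among the main objects of group $g$ with $\xi_{x,j}=0$. Choose a layer $i$ that satisfies Eq. (8) for this assignment. Let $C\in\mathcal C(R)$ give each object its unique available label of the form $(i,e)$, and let $Y$ be the cluster with label $(i,0)$. It contains half of the tag objects, so $|Y|\ge s/2$.

We claim that every label $(i',\beta,e)$ is missing from $R'(x)$ for at least $\gamma s/6$ objects $x\in Y$.

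- If $i'\ne i$, the two vectors are linearly independent. Hence $s/4$ tag objects have $\langle i,z\rangle=0$ and $\langle i',z\rangle\ne e$.
- If $i'=i$ and $e=1$, the label is missing for all $s/2$ tag objects in $Y$.
- If $i'=i$ and $e=0$, consider a group $g$ with $\beta_g\ne y_{g,j(i,g)}$. It has at least $s/(3G)$ objects in $Y$. At least half of them have $\eta_{x,j(i,g)}\ne\beta_g$, and so lack the label. By Eq. (8), there are at least $\gamma G$ such groups.

Consequently, every $C'\in\mathcal C(R')$ separates each object of $Y$ from at least $\gamma s/6$ other objects of $Y$. Therefore,

$$h(R,R')\ge\frac{(s/2)(\gamma s/6)}{(2s)^2}=\frac\gamma{48}.$$

This holds with probability at least $\frac12$ under every coupling. By Lemma 5.1,

$$d_\alpha^E(M_+,M'_+)\ge\frac{2\alpha}9+\frac{\alpha\gamma}{864}.$$

*Running times.* An approximation within $c_0\alpha$, where $c_0=\gamma/2000$, distinguishes the two cases. Take $\ell=\lceil\sqrt m\rceil$. By Eq. (9), $L\le2^{O(\sqrt m)}$ and $(1+\mathsf N)(1+\mathsf H)=O(m)$. Either running time in the first item would solve Gap-SAT in time $2^{o(m)}$. The running time in the second item would solve it in time $2^{O(m/\log^cm)}$. Both conclusions contradict the respective hypotheses. □

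**Remark.** The two kinds of uncertainty need not be balanced. For any fixed $\theta\in(0,1)$, the choice $\ell=\lceil m^\theta\rceil$ gives $\mathsf N=O(m^{1-\theta})$, $\mathsf H=O(m^\theta)$ and $L=2^{o(m)}$. Under Gap-ETH, these instances cannot be solved in time $2^{o(m)}$ either.

The theorem also bears on the question in [1] about the error of the surrogates. Under ETH, for fixed $\alpha>0$, every polynomial-time computable substitute for $d_\alpha^E$ errs by more than $c_0\alpha$ on infinitely many inputs.

### 5.2. Special Classes and the Partition Distance

We first show that, in Theorem 4.2, the degree of the polynomial must grow with $1/\epsilon$.

**Proposition 5.1.** *Fix a rational $\alpha\in[0,1]$. Unless $\mathrm{FPT}=\mathrm W[1]$, there is no computable function $f$ such that the Rand-based measure $d_\alpha^R$ of two rough clusterings can be computed within additive error $\epsilon$ in time $f(\epsilon)L^{O(1)}$.*

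*Proof.* We reduce from Multicolored Clique with parts $V_1,\dots,V_t$, where $t\ge3$ and all edges join different parts. Put $U=\binom t2$. Identify the vertices with distinct nonzero vectors of $\mathbb F_2^u$, where $2^u$ is polynomially bounded and exceeds the total number of vertices and edges. For each $i$, order the indices $j\ne i$ cyclically, and let $j^+$ be the successor of $j$. The objects form $2U$ blocks $(i,j)$, with $i\ne j$, each a copy of $\mathbb F_2^u$.

The labels of $R'$ are the edges. An edge between $V_i$ and $V_j$, with endpoint $v\in V_i$, is available to the objects $z$ of block $(i,j)$ with $\langle v,z\rangle=0$, and to those of block $(i,j^+)$ with $\langle v,z\rangle=1$. The same rule applies to its other endpoint. Each edge thus covers a fraction $1/U$ of the objects.

The edges of a multicolored clique partition the objects. Hence we may reject if some object is uncovered or there are fewer than $U$ edges.

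Any $U$ edges that do not form such a clique include two that overlap on at least a quarter of a block. Indeed, two edges between $V_i$ and $V_j$ overlap in this way on block $(i,j)$. If there is instead one edge for each pair of parts, then for some $i,j$ the edges from $V_i$ to $V_j$ and to $V_{j^+}$ have different endpoints in $V_i$. These overlap on a quarter of block $(i,j^+)$. In both cases, the $U$ edges cover at most a fraction $1-\zeta$ of the objects, where $\zeta=1/(8U)$.

Let $R$ be the hard clustering with a single cluster. Its distance from a clustering with relative cluster sizes $c_1\ge c_2\ge\cdots$ is $1-\sum_bc_b^2$. Every element of $\mathcal C(R')$ has $c_1\le1/U$. If a clique exists, then $d_0^R(R,R')=1-1/U$.

Otherwise, the clusters after the first $U$ have total size at least $\zeta$, and each has size at most $(1-\zeta)/U$. Hence $d_0^R(R,R')\ge1-1/U+\zeta^2/U$.

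Since $R$ is hard, $h(R,R')=d_0^R(R,R')$. Lemma 5.1 therefore gives a gap of $\zeta^2/(9U)$ in $d_\alpha^R$, which depends only on $t$. □

For fuzzy clusterings, the dependence on $1/\epsilon$ cannot be polynomial. The proof transfers the known hardness for prescribed cluster sizes [7, 8].

**Proposition 5.2.** *Unless $\mathrm P=\mathrm{NP}$, the transport-based Rand distance of two fuzzy clusterings cannot be computed within additive error $\epsilon$ in time $(L/\epsilon)^{O(1)}$. In particular, it cannot be computed exactly in polynomial time.*

*Proof.* Take a 3-Partition instance $a_1,\dots,a_{3t}$, written in unary, with sum $tB$ and $B/4<a_i<B/2$. Give all $n$ objects the memberships $\mu_i=a_i/(tB)$ in $M$, and the uniform memberships $\mu'$ on $t$ labels in $M'$. Let $Q^*$ be the minimum of $Q$ over tables with marginals $\mu,\mu'$. On these tables,

$$Q(\Gamma)=\|\mu\|_2^2+\|\mu'\|_2^2-2\sum_{i,j}\Gamma_{ij}^2=\|\mu'\|_2^2-\|\mu\|_2^2+2\sum_i\sum_{j\ne j'}\Gamma_{ij}\Gamma_{ij'}.$$

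This function is concave, so its minimum is attained at a vertex, whose entries are multiples of $1/(tB)$. The last term can vanish exactly when the instance has a solution. Otherwise, it is at least $4/(tB)^2$ at every vertex.

Coupling each object independently by an optimal table gives $d_\alpha^E\le Q^*$. Conversely, under any coupling, the marginals of the empirical table have expected $\ell_1$ distance $O(\sqrt{t/n})$ from $\mu,\mu'$. By gluing maximal couplings, the marginals can be corrected at an $\ell_1$ cost no larger than the sum of these distances. By Eq. (2), $d_\alpha^E\ge Q^*-O(\sqrt{t/n})$. Polynomially large $n$ and $1/\epsilon$ therefore decide the instance. □

Finally, Theorem 4.2 does not extend to the partition distance, the other base distance studied in [1]. This distance is $\frac1{n-1}\min_\tau|\{x:\tau(C(x))\ne C'(x)\}|$, where $\tau$ ranges over the permutations of $\Omega$.

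**Proposition 5.3.** *For the partition distance, there is a constant $\epsilon>0$ such that computing $d_0^R$ within additive error $\epsilon$ is NP-hard.*

*Proof.* For this base distance, $(n-1)d_0^R$ is the minimum over $\tau$ of the number of objects with $\tau(R(x))\cap R'(x)=\emptyset$. Given a Gap-SAT instance, use one label for each variable and a separate label for each literal. For each clause, create an object whose two sets are its variables and its literals. For each variable $v$, create $\Delta$ objects whose two sets are $\{v\}$ and the two literals of $v$.

If the formula is satisfiable, mapping each variable to its true literal gives cost 0. Otherwise, suppose that $\tau$ fails to map exactly $b$ variables to one of their own literals. These variables cost $\Delta b$. The other variables define a partial assignment that violates at least $\delta m-\Delta b$ clauses, each of which costs 1. The total is at least $\delta m$, while $n\le(1+3\Delta)m$. □

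## 6. Conclusion

In this article, we studied the additive approximation of the transport-based Rand distance with an unbounded number of clusters. The results are summarized in Table 1. The distinction between ambiguity and partial assignment, which motivated the measure, also determines its complexity. For fixed accuracy, each of them alone admits a polynomial-time algorithm. When they occur together and ambiguity has positive weight, the exponent is their product, and under Gap-ETH it cannot be reduced.

**Table 1.** Additive approximation for the Rand distance, on normalized inputs satisfying (S).

| Inputs | Running time | Excluded running time | Hypothesis |
|---|---|---|---|
| Both fuzzy | $2^{\mathrm{poly}(1/\epsilon)}L^{O(1)}$ | $(L/\epsilon)^{O(1)}$ | $\mathrm P\ne\mathrm{NP}$ |
| One rough, fuzzy or possibilistic; or $\alpha=0$ | $k^{\mathrm{poly}(1/\epsilon)}L^{O(1)}$ | $f(\epsilon)L^{O(1)}$, for two rough inputs | $\mathrm{FPT}\ne\mathrm W[1]$ |
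| Both evidential, $\alpha>0$ | $2^{\mathrm{poly}(1/\epsilon)(1+\mathsf N)(1+\mathsf H)}L^{O(1)}$ | $2^{o((1+\mathsf N)(1+\mathsf H))}L^{O(1)}$, for small fixed $\epsilon$ | Gap-ETH |

Our algorithms are not intended for direct implementation, because their dependence on $\epsilon$ is large. The following problems remain open:

- What is the optimal dependence on $\epsilon$ in Theorem 4.1? The lower bound matches it only for fixed accuracy.
- Can the enumeration of words be replaced by an adaptive search that is fast on real data and still certifies its error?
- Which other base distances admit such schemes? Our argument relies on the negligible effect of small clusters, a property that the partition distance and the variation of information lack.

## A. Background on Concentration and Complexity

*Concentration.* Let $S$ be an average of $n$ independent random variables, each taking values in an interval of length $b$. Hoeffding's inequality states that $\Pr(S-\mathbb ES\ge t)\le e^{-2nt^2/b^2}$. If $S_1,\dots,S_r$ are such averages with $b=2$, not necessarily independent of one another, then [17, Chapter 2]

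$$\mathbb E\max_{j\le r}\,(S_j-\mathbb ES_j)\le\sqrt{\frac{2\ln r}{n}}.\tag{A.1}$$

*Satisfiability.* An instance of Gap-SAT with constants $\Delta\ge3$ and $\delta>0$ is a CNF formula with $m$ clauses. Each clause has between one and three literals, and each variable occurs in at least one and at most $\Delta$ clauses. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $\delta m$ clauses. The bound on occurrences can be imposed with a linear increase in size and a constant-factor loss in the gap [18]. For suitable $\Delta$ and $\delta$, we use the following statements:

- Gap-SAT is NP-hard, by the PCP theorem [19].
- The Exponential Time Hypothesis (ETH) asserts that 3-SAT has no subexponential-time algorithm. By sparsification [20] and quasi-linear PCPs [19], it implies that Gap-SAT cannot be solved in time $2^{O(m/\log^cm)}$, for some constant $c$.
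- Gap-ETH [16, 21] implies that Gap-SAT cannot be solved in time $2^{o(m)}$.

*Other problems.* Multicolored Clique asks whether a graph with vertex classes $V_1,\dots,V_t$ has a clique with one vertex in each class. It is W[1]-hard with parameter $t$ [22]. The 3-Partition problem asks whether $3t$ integers, each strictly between $B/4$ and $B/2$ and with sum $tB$, can be split into $t$ sets of sum $B$. It is strongly NP-complete [23].
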